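\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathcal B}
\newcommand{\Ha}{\mathcal H}
\renewcommand{\L}{\mathcal L}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\dimp}{\dim_{\mathrm{pl}}}

\begin{document}

\title[Higher order singular sets of Barron functions]{Higher order singular sets and pointwise regularity of Barron functions}
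\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the structure theorem of E and Wojtowytsch, an infinitely wide two-layer ReLU network with finite path-norm (a Barron function) is differentiable outside countably many affine subspaces. We prove a quantitative version of this theorem, optimal up to a logarithm, and extend it to all orders of regularity between one and two. For $0\le\alpha<1$, there is a Barron function whose pointwise H\"older exponent is at most $1+\alpha$ throughout a given set if and only if the set has dimension at most $\alpha$ with respect to coverings by planks.

At order two, we show that Barron functions are twice differentiable at almost every point of any hypersurface with three non-zero principal curvatures. Two curvatures do not suffice. Finally, the singular part of the Hessian consists of disjoint pieces of hyperplanes, but in the plane it can be non-zero and compactly supported.
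\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

With the ReLU activation $\sigma(z)=\max\{z,0\}$, a {\em two-layer neural network} on $\R^d$ is a finite linear combination of neurons $\sigma(w^Tx+b)$. When the width tends to infinity and the path-norm stays bounded, the sum turns into an integral
\begin{equation}\label{eq barron}
f(x)=\int_{S^d}\sigma(w^Tx+b)\,\mu(\d w\otimes\d b)
\end{equation}
against a finite signed measure. Such an $f$ is called a {\em Barron function}, and its norm in Barron space $\B=\B(\R^d)$ is the infimum of $\|\mu\|$ over all representations. This space grew out of the approximation theorem in \cite{Bar93} and was developed in \cite{Bac17,EMW22}. Descriptions in terms of the Radon transform are given in \cite{OWSS20,PN21}.

To decide whether a function belongs to $\B$, it helps to know which singularities \eqref{eq barron} can produce. The basic result is due to E and Wojtowytsch \cite[Theorem 5.9]{EW22}. They write a Barron function as the sum of a $C^1$-function and countably many terms, each singular only along an affine subspace. In particular, the points of non-differentiability are covered by countably many hyperplanes, so that creases along curved surfaces are impossible. Rezaei and Wojtowytsch \cite[Theorem 2]{RW26} recently strengthened this in the plane: if the Hessian is square integrable outside a closed set of locally finite length, then that set can be replaced by a locally finite union of lines. Consequences for variational problems and elliptic equations are discussed in \cite{RW26,Woj26}, and piecewise linear functions are treated in \cite{McC23}.

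These results concern jumps of the gradient and give no further information on the $C^1$-part. More is known for radial functions, which gain smoothness away from the origin \cite[Lemma 4.1]{Woj22}. For a general Barron function, one can use that it is a difference of convex functions. This gives second derivatives Lebesgue-almost everywhere by Alexandrov's theorem, as well as bounds on the Hausdorff dimension of H\"older singular sets as in \cite{BS18}. Neither statement distinguishes a sphere from a hyperplane.

In this article, we determine the geometry of these weaker singularities. We measure the failure of $f$ to be affine at scale $\rho$ by a quantity familiar from \cite{Dor85},
\[
\beta_f(x,\rho)=\frac1\rho\,\inf_{\ell\text{ affine}}\ \sup_{|y-x|\le\rho}|f(y)-\ell(y)|,
\]
and we set
\[
\alpha_f(x)=\sup\big\{\alpha\in[0,1]:\beta_f(x,\rho)=O(\rho^\alpha)\text{ as }\rho\to0\big\}.
\]
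Thus $1+\alpha_f(x)$ is the pointwise H\"older exponent of $f$, truncated at two.

We first make the structure theorem quantitative. If $\|f\|_\B\le1$, then at every scale $\rho$ the set $\{\beta_f(\cdot,\rho)>\eps\}$ lies within distance $\rho$ of at most
\[
C\,\frac d\eps\,\log\frac1\eps
\]
hyperplanes, where $C$ is an absolute constant. The factor $d/\eps$ is necessary (Theorem \ref{theorem quantitative}). Letting $\rho\to0$ gives back the covering by countably many hyperplanes. Coupling $\eps$ to $\rho$ leads to our main result, Theorem \ref{theorem main}, which characterizes the functions that bound some $\alpha_f$ from above. In particular, for {\em every} non-empty set $E\subseteq\R^d$,
\begin{equation}\label{eq minmax}
\min_{f\in\B}\ \sup_{x\in E}\alpha_f(x)=\dimp E.
\end{equation}
The {\em plank dimension} $\dimp$ is defined like Hausdorff dimension, with neighbourhoods of hyperplanes in place of balls. Countable unions of hyperplanes have plank dimension $0$, while a circle in $\R^2$ has plank dimension $1/2$. The minimum in \eqref{eq minmax} is attained by a convex $C^1$-function, so the earlier structure theorems do not detect these singularities.

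The existence of second derivatives is a finer question. On a hypersurface with $r$ non-zero principal curvatures, we find the following (Theorems \ref{theorem manifolds} and \ref{theorem sharp}).

\begin{center}
\begin{tabular}{lll}
{\bf Curvatures}&{\bf Every $f\in\B$, at almost every point}&{\bf Some $f\in\B$, on an open piece}\\
\hline
$r=1$&$\beta_f(x,\rho)=O(\sqrt\rho)$&$\beta_f(x,\rho)\ge c\sqrt\rho$\\
$r=2$&$\alpha_f(x)=1$&nowhere twice differentiable\\
$r\ge3$&twice differentiable&
\end{tabular}
\end{center}

\noindent Here `almost every' refers to surface measure, and derivatives are taken in all $d$ variables. The last line is an Alexandrov theorem on a Lebesgue null set. It fails for general convex functions, such as the distance from a ball.

Lastly, we study the singular part of the Hessian measure. Like the jump part, it is made of pieces of hyperplanes (Theorem \ref{theorem hessian}). However, it need not extend along these hyperplanes (Theorem \ref{theorem compact}), so this aspect of the structure theorem does not persist at order two. We leave open whether the logarithm in Theorem \ref{theorem quantitative} is needed, and we do not characterize the general sets on which twice differentiability can fail.

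Section \ref{section representation} sets up a representation by hyperplanes and identifies the sets of non-differentiability exactly. The structure theorems are proved in Section \ref{section structure}. Submanifolds are the subject of Section \ref{section manifolds}, and the Hessian measure that of Section \ref{section hessian}.

\subsection{Notation}
We assume that $d\ge2$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and Lebesgue and Hausdorff measures are $\L^k$ and $\Ha^k$. A signed Borel measure $\nu$ has variation $|\nu|$, total variation $\|\nu\|$ and push-forwards $T_\sharp\nu$. A function is {\em twice differentiable at $x$} if it differs from a polynomial of degree at most two by $o(|y-x|^2)$ as $y\to x$. For a continuous function, these points form a Borel set. Barron functions on a domain are restrictions of functions in $\B$, so our regularity statements apply to them as well. We use the standard results of \cite{EG15} freely, together with the weak type $(1,1)$ inequality for the Hardy--Littlewood maximal function $\mathcal M\pi$ of a finite measure $\pi$ on a line.

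\section{Representation of Barron functions by hyperplanes}\label{section representation}

\subsection{Signed measure on the space of hyperplanes}
Let $\A$ be the space of affine hyperplanes in $\R^d$. We write $H\in\A$ as the zero set of $g_H(x)=n_H^Tx-t_H$, with a Borel choice of unit normal $n_H$, and put
\[
\A(x)=\{H:x\in H\},\qquad \A(x,\rho)=\{H:\dist(x,H)<\rho\}.
\]
Since $\sigma(z)=(z+|z|)/2$, the function \eqref{eq barron} has the well-known form (compare \cite{OWSS20,PN21})
\begin{equation}\label{eq hyperplanes}
f=\ell+f_\nu,\qquad f_\nu(x)=\int_\A|g_H(x)|\,\nu(\d H),\qquad\int_\A(1+|t_H|)\,|\nu|(\d H)<\infty.
\end{equation}
Here $\ell$ is affine and $\nu$ is the push-forward of $\frac12|w|\cdot\mu$ along $(w,b)\mapsto\{w^Tx+b=0\}$. As $\|\nu\|\le\|\mu\|/2$, we may take $\|\nu\|\le1$ if $\|f\|_\B\le1$. Conversely, every $\nu$ as in \eqref{eq hyperplanes} defines a Barron function with $\|f_\nu\|_\B\le2\int(1+t_H^2)^{1/2}\,\d|\nu|$, which is convex if $\nu\ge0$.

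With $\sign(0)=0$, the kernel $K(s,a)=|s+a|-|s|-a\sign(s)$ satisfies
\begin{equation}\label{eq kernel}
0\le K(s,a)\le2|a|\,1_{\{|s|<|a|\}},\qquad K(0,a)=|a|,\qquad\int_\R K(s,a)\,\d s=a^2.
\end{equation}
Setting $p_\nu(x)=\int\sign(g_H(x))\,n_H\,\d\nu$, we obtain a formula for the Taylor remainder,
\begin{equation}\label{eq remainder}
R_\nu(x,v):=f_\nu(x+v)-f_\nu(x)-p_\nu(x)^Tv=\int_\A K\big(g_H(x),n_H^Tv\big)\,\nu(\d H).
\end{equation}
It does not depend on the choice of normals.

\begin{lemma}\label{lemma beta}
Let $f=\ell+f_\nu$.
\begin{enumerate}
\item We have $|R_\nu(x,v)|\le2|v|\,|\nu|(\A(x,|v|))$ and $\beta_f(x,\rho)\le2\,|\nu|(\A(x,\rho))$.
\item If $\nu\ge0$ and $|e|=1$, then $\beta_f(x,4\rho)\ge\frac18\,\nu\big(\{H\in\A(x,\rho):|n_H^Te|\ge\frac12\}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq kernel} and \eqref{eq remainder}. Since second differences vanish on affine functions,
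\[
16\rho\,\beta_f(x,4\rho)\ge f(x+4\rho e)+f(x-4\rho e)-2f(x)=2\int_\A\sigma\big(4\rho|n_H^Te|-|g_H(x)|\big)\,\nu(\d H).
\]
The integrand is at least $\rho$ on the set in the second claim.
\end{proof}

\subsection{Singular set}
Let $\Sigma_f$ be the set where $f$ is not differentiable. We start with a modest sharpening of \cite[Theorem 5.9]{EW22}, which turns an inclusion into an equality and uses only ingredients present in that article. One of them is the injectivity of the cosine transform: an even signed measure $\lambda$ on $S^{d-1}$ with $\int|n^Tv|\,\lambda(\d n)=0$ for all $v$ is zero \cite[Section 3.5]{Sch14}.

\begin{theorem}\label{theorem first order}
If $f=\ell+f_\nu$, then $\Sigma_f=\{x:|\nu|(\A(x))>0\}$, and $\lim_{\rho\to0}\beta_f(x,\rho)>0$ for all $x\in\Sigma_f$. A set equals $\Sigma_f$ for some $f\in\B$ if and only if it is a countable union of proper affine subspaces.
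\end{theorem}

\begin{proof}
{\bf Step 1.} As $|\nu|(\A(x,\rho)\setminus\A(x))\to0$, formulas \eqref{eq kernel} and \eqref{eq remainder} give
\[
R_\nu(x,v)=h(v)+o(|v|),\qquad h(v)=\int_{\A(x)}|n_H^Tv|\,\nu(\d H).
\]
If $h\equiv0$, then $f$ is differentiable at $x$. Otherwise $h$ is not affine, being even and one-homogeneous. Then $x\in\Sigma_f$ and $\beta_f(x,\rho)\to\beta_h(0,1)>0$. By injectivity, $h\equiv0$ if and only if $|\nu|(\A(x))=0$.

{\bf Step 2.} Call an affine subspace $V$ charged if $|\nu|(\{H:V\subseteq H\})>0$. By Step 1, $\Sigma_f$ is the union of the charged subspaces, and hence of the maximal ones. If $V\ne V'$ are maximal, their affine hull is not charged, so $\{H:V\subseteq H\}$ and $\{H:V'\subseteq H\}$ intersect in a null set. Since $|\nu|$ is finite, there are at most countably many maximal charged subspaces.

{\bf Step 3.} Given proper affine subspaces $V_i$, let $\nu_i$ be the uniform distribution on the hyperplanes containing $V_i$. Then $\nu_i(\A(x))=1_{V_i}(x)$. For $\nu=\sum_ic_i\nu_i$ with sufficiently small $c_i>0$, we have $f_\nu\in\B$ and $\Sigma_{f_\nu}=\bigcup_iV_i$.
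\end{proof}

\begin{remark}
Singularities of different dimensions therefore never cancel. A remark after \cite[Theorem 5.9]{EW22} suggests that they do at the origin for $|x_1|-\sqrt{x_1^2+x_2^2}$. However, this function equals $-|x_2|$ on $\{x_1=0\}$, so the origin is singular too.
\end{remark}

\section{Structure of Barron functions}\label{section structure}

\subsection{Singular set at a fixed scale}
We use the $\eps$-net theorem of Haussler and Welzl \cite{HW87} in the following form \cite{BEHW89}, \cite[Theorem 10.2.4]{Mat02}. {\em Consider a countable family of measurable sets in a probability space, of VC-dimension at most $D$, where $D\ge2$. For $0<\delta\le\frac12$, there is a set of at most $CD\delta^{-1}\log(1/\delta)$ points which meets every member of measure greater than $\delta$. The constant $C$ is absolute.}

\begin{theorem}[Quantitative structure theorem]\label{theorem quantitative}
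There is an absolute constant $C$ such that the following holds.
\begin{enumerate}
\item If $\|f\|_\B\le1$, $0<\eps\le\frac12$ and $\rho>0$, there are $N\le Cd\,\eps^{-1}\log(1/\eps)$ hyperplanes with
\begin{equation}\label{eq covering}
\{x\in\R^d:\beta_f(x,\rho)>\eps\}\subseteq\bigcup_{i=1}^N\{x:\dist(x,H_i)\le\rho\}.
\end{equation}
Furthermore, $\{x:\liminf_{\rho\to0}\beta_f(x,\rho)>\eps\}$ is covered by at most $Cd\,\eps^{-1}\log(1/\eps)$ hyperplanes.
\item For every $d$ and $0<\eps\le\frac1{50}$, there is an $f$ with $\|f\|_\B\le1$ for which \eqref{eq covering} requires $N\ge d/(150\,\eps)$ whenever $\rho$ is small enough.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Covering.} Write $f=\ell+f_\nu$ with $\|\nu\|\le1$. We may assume that $\nu\ne0$. By Lemma \ref{lemma beta}, it suffices to cover
\[
U=\{x:|\nu|(\A(x,\rho))>\eps/2\},
\]
which is open by Fatou's lemma. In the coordinates $(n_H,t_H)\in\R^{d+1}$, the set $\A(x,\rho)$ is cut out by two open half-spaces. Half-spaces of $\R^{d+1}$ have VC-dimension $d+2$. By the Sauer--Shelah lemma, the sets $\A(x,\rho)$ therefore have at most $(10e)^{2(d+2)}<2^{10(d+2)}$ traces on any collection of $10(d+2)$ hyperplanes. Their VC-dimension is thus less than $10(d+2)$.

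Apply the $\eps$-net theorem to $\{\A(x,\rho):x\in\Q^d\}$, the measure $|\nu|/\|\nu\|$ and $\delta=\eps/2$. We obtain $N\le Cd\,\eps^{-1}\log(1/\eps)$ hyperplanes such that the right hand side of \eqref{eq covering} contains $U\cap\Q^d$. Being closed, it contains $U$.

{\bf Passing to the limit.} Suppose that \eqref{eq covering} holds with a fixed $N$ along a sequence $\rho_j\to0$. Along a subsequence, each of the $N$ hyperplanes converges or leaves every compact set. A point with $\beta_f(x,\rho_j)>\eps$ for all large $j$ then lies on one of the at most $N$ limits.

{\bf Lower bound.} Let $k=\lceil d/2\rceil$, $L=\lfloor1/(25\eps)\rfloor\ge2$ and $m=Lk$. Choose affine functions $g_i(x)=n_i^Tx-t_i$, $1\le i\le m$, with $|n_i|=1$, $n_i^Te_1\ge\frac12$ and $|t_i|\le1$. We take them in general position, so that any $d+1$ or fewer of the $g_i$, and any $d$ or fewer of the $n_i$, are linearly independent. The function $f=\frac1{3m}\sum_i|g_i|$ has norm at most $2\sqrt2/3$. For each set $S$ of $k$ indices, $V_S=\{x:g_i(x)=0\ \forall\,i\in S\}$ is a non-empty affine space. On it, Lemma \ref{lemma beta} gives $\beta_f(\cdot,\rho)\ge1/(24L)>\eps$ for all $\rho$.

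If \eqref{eq covering} holds with $N$ hyperplanes for arbitrarily small $\rho$, then by the previous step $N$ hyperplanes cover all the $V_S$. Each $V_S$ lies in one of them. A hyperplane containing $V_S$ has an equation $\sum_{i\in T}c_ig_i=0$ with $\emptyset\ne T\subseteq S$ and $c_i\ne0$. Since $2k\le d+1$, the set $T$ is determined by the hyperplane and does not depend on $S$. Delete one index from each of these at most $N$ sets $T$. No set $S$ can consist of remaining indices only, so $m-N<k$. Hence $N>(L-1)k\ge d/(150\,\eps)$.
\end{proof}

\subsection{H\"older singular sets}
A {\em plank} of width $w(P)=w>0$ is a set $P=\{\dist(\cdot,H)\le w/2\}$ with $H\in\A$. For $s>0$, call $E\subseteq\R^d$ {\em $s$-null} if it can be covered by countably many planks $P_i$ with $\sum_iw(P_i)^s$ arbitrarily small. This property is preserved by countable unions and by increasing $s$. We define
\[
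\dimp E=\inf\{s>0:E\text{ is $s$-null}\}.
\]
Parallel planks show that $\dimp\R^d\le1$. In the plane, $1$-null sets are the tube-null sets of \cite{CSV07}, and the corresponding tube dimension is considered in \cite{PSSW20}.

\begin{theorem}[Structure theorem for H\"older singularities]\label{theorem main}
For any function $a:\R^d\to[0,1]$, the following are equivalent.
\begin{enumerate}
\item There is an $f\in\B$ with $\alpha_f\le a$ everywhere.
\item There is a convex $f\in\B\cap C^1(\R^d)$ with $\alpha_f\le a$ everywhere.
\item $\dimp\{a\le\alpha\}\le\alpha$ for all $\alpha\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (1).

{\bf (1) implies (3).} We may assume that $\|f\|_\B\le1$. Let $\alpha<\alpha'<s<1$. If $\alpha_f(x)\le\alpha$, then $\beta_f(x,2^{-k})>2^{-k\alpha'}$ for infinitely many $k$, because $\beta_f(x,\rho)\le2\beta_f(x,2^{-k})$ when $2^{-k-1}\le\rho\le2^{-k}$. Apply Theorem \ref{theorem quantitative} with $\rho=2^{-k}$ and $\eps=2^{-k\alpha'}$ for all $k\ge k_0$, where $k_0$ is large. This covers $\{\alpha_f\le\alpha\}\supseteq\{a\le\alpha\}$ by planks with
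\[
\sum_iw(P_i)^s\le Cd\sum_{k\ge k_0}k\,2^{k\alpha'}\,2^{(1-k)s}.
\]
The right hand side tends to zero as $k_0\to\infty$, and $s$ can be taken arbitrarily close to $\alpha$.

{\bf (3) implies (2).} For a plank $P$, let $\nu_P$ be the uniform probability distribution on the parallel hyperplanes contained in $P$. Let $s\in(0,1)$ be rational. By (3), the set $\{a<s\}$ is a countable union of $s$-null sets. For each $j\ge1$, we can therefore cover $\{a<s\}\cap B_j(0)$ by a countable family $\mathcal P_{s,j}$ of planks which meet $B_j(0)$ and satisfy $\sum_Pw(P)^s\le2^{-j}$. Choose $c_s>0$ with $\sum_sc_s<\infty$ and set
\[
\nu=\sum_s\sum_{j\ge1}\sum_{P\in\mathcal P_{s,j}}c_s\,w(P)^s\,\nu_P.
\]
Then $\int(1+|t_H|)\,\d\nu\le\sum_sc_s\sum_j(j+2)2^{-j}<\infty$, so $f=f_\nu$ is a convex Barron function. Since $\nu(\A(x))=0$ for all $x$, it is differentiable everywhere by Theorem \ref{theorem first order}, and hence $C^1$ by convexity.

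If $a(x)<s$, then for all large $j$ the point $x$ lies in a plank $P\in\mathcal P_{s,j}$, whose width $w_j$ tends to zero. Lemma \ref{lemma beta}, with $e$ normal to $P$, yields $\beta_f(x,4w_j)\ge c_sw_j^s/8$. Thus $\alpha_f(x)\le s$. This proves $\alpha_f(x)\le a(x)$ if $a(x)<1$, and the case $a(x)=1$ is trivial.
\end{proof}

\begin{corollary}\label{corollary measures}
Formula \eqref{eq minmax} holds for every non-empty $E\subseteq\R^d$. Furthermore, let $0<s\le1$ and let $\P$ be a measure with $\P(P)\le C\,w(P)^s$ for all planks. Then every $f\in\B$ satisfies $\alpha_f\ge s$ at $\P$-almost every point.
\end{corollary}

\begin{proof}
For the first claim, apply the theorem to functions $a$ which are constant on $E$ and equal to $1$ elsewhere. For the second, $\{\alpha_f<s\}$ is $s$-null by the theorem with $a=\alpha_f$, and $s$-null sets are $\P$-null.
\end{proof}

\begin{example}
\begin{enumerate}
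\item The curve $\{(t,t^2,\dots,t^d):0\le t\le1\}$ has plank dimension $1/d$. Indeed, $(t-t_0)^d$ is the restriction of an affine function with gradient of length at least one. An arc of parameter length $\delta$ therefore lies in a plank of width $2\delta^d$. Conversely, by the Remez inequality, a plank of width $w$ contains a set of parameters of measure $O(w^{1/d})$. Thus every Barron function has H\"older exponent at least $1+1/d$ at almost every point of the curve, and this cannot be improved.
\item The Sierpi\'nski carpet has plank dimension less than one \cite[Corollary 1.2]{PSSW20}. Hence there are $\alpha<1$ and a convex $f\in\B(\R^2)$ with $\alpha_f\le\alpha$ on the entire carpet, although no Barron function is non-differentiable on all of it.
\end{enumerate}
\end{example}

\section{Barron functions on curved submanifolds}\label{section manifolds}

Let $M\subset\R^d$ be a $C^2$-submanifold of dimension $1\le m\le d-1$ with second fundamental form $\mathrm{II}$. We say that $M$ {\em has $r$ curvatures} if the form $n^T\mathrm{II}_x$ has rank at least $r$ for all $x\in M$ and all unit normals $n$ at $x$. For a hypersurface, this means that at least $r$ principal curvatures are non-zero at each point. We treat transversal and almost tangent hyperplanes separately.

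\subsection{Transversal hyperplanes}

\begin{lemma}\label{lemma transversal}
Let $c:I\to\R^d$ be a $C^2$-curve on a compact interval and $\kappa>0$. Assume that $\nu\ge0$ is concentrated on hyperplanes with $|n_H^Tc'|\ge\kappa$ on $I$. Then $f_\nu$ is twice differentiable at $c(s)$ for almost every $s\in I$.
\end{lemma}

\begin{proof}
Orient the normals so that $n_H^Tc'\ge\kappa$. Hyperplanes which miss $c(I)$ have distance at least $\kappa\dist(s,\partial I)$ from $c(s)$. They contribute an affine function near $c(s)$ for interior $s$, so we discard them. Every remaining $H$ contains $c(\tau_H)$ for exactly one $\tau_H\in I$.

For $\varphi\in C(S^{d-1})$, the function $F_\varphi(s)=\int_{\{\tau_H\le s\}}\varphi(n_H)\,\d\nu$ has bounded variation. At almost every interior $s$, the derivative $F_\varphi'(s)$ exists for all $\varphi$ in a countable dense set containing $1$. Fix such an $s$ and let $x=c(s)$. The difference quotients of $F_\varphi$ are bounded by $\|\varphi\|_\infty$ times those of $F_1$. Hence $F'_\varphi(s)$ exists for all $\varphi$ and equals $\int\varphi\,\d\lambda$ for a finite measure $\lambda\ge0$ on $\{n:n^Tc'(s)\ge\kappa\}$. Testing with products of $\varphi$ and indicators of intervals, we see that
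\[
\frac1\rho\Big(n_H,\frac{s-\tau_H}\rho\Big)_\sharp\nu\ \longrightarrow\ \lambda\otimes\L^1\qquad(\rho\to0)
\]
vaguely on $S^{d-1}\times\R$. We have $|g_H(x)|\ge\kappa|s-\tau_H|$ and $g_H(x)=(s-\tau_H)\,n_H^Tc'(s)+O(|s-\tau_H|^2)$, uniformly in $H$. Consequently
\[
\frac1\rho\Big(n_H,\frac{g_H(x)}\rho\Big)_\sharp\nu\ \longrightarrow\ \tilde\lambda\otimes\L^1,\qquad\tilde\lambda=\frac1{n^Tc'(s)}\cdot\lambda.
\]
For fixed $v$, the function $(n,z)\mapsto K(z,n^Tv)$ is bounded, compactly supported and continuous outside the null set $\{z=0\}$. By \eqref{eq kernel} and \eqref{eq remainder},
\[
\frac{R_\nu(x,\rho v)}{\rho^2}=\frac1\rho\int_\A K\Big(\frac{g_H(x)}\rho,n_H^Tv\Big)\,\nu(\d H)\ \longrightarrow\ \int_{S^{d-1}}(n^Tv)^2\,\tilde\lambda(\d n).
\]
The functions on the left are convex in $v$, so the convergence is locally uniform.
\end{proof}

\subsection{Almost tangent hyperplanes}
Let $\gamma$ be a local $C^2$-parametrization of $M$, defined near a closed cube $Q'\subset\R^m$, and let $Q$ be a closed cube in the interior of $Q'$. Put $G_H=g_H\circ\gamma$. For $\nu\ge0$ and $\theta>0$, consider the maximal function
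\[
T_\theta(y)=\sup_{\rho>0}\frac1\rho\,\nu\big(\{H:|G_H(y)|<\rho,\ \theta<|\nabla G_H(y)|_\infty\le2\theta\}\big).
\]
It is Borel, as rational $\rho$ suffice.

\begin{lemma}\label{lemma tangent}
If $M$ has $r\ge1$ curvatures, there is a constant $C=C(\gamma,Q,Q',r)$ such that
\begin{align}
\L^m(\{y\in Q':|\nabla G_H(y)|_\infty\le\theta\})&\le C\theta^r,\label{eq sublevel}\\
\L^m(\{y\in Q:T_\theta(y)>\lambda\})&\le C\,\theta^{r-2}\,\|\nu\|/\lambda\label{eq weak}
\end{align}
for all $H\in\A$, $\nu\ge0$ and $\theta,\lambda>0$.
\end{lemma}

\begin{proof}
{\bf Sublevel sets.} Fix $(y_0,n_0)\in Q'\times S^{d-1}$. If $\nabla(n_0^T\gamma)(y_0)\ne0$, then $|\nabla(n^T\gamma)(y)|$ is bounded below for nearby $(y,n)$. Otherwise $n_0$ is normal to $M$, and $D^2(n_0^T\gamma)(y_0)$ represents $n_0^T\mathrm{II}$. This matrix has an invertible $r\times r$ submatrix, say with rows $I$ and columns $J$. For $y$ in a small cube around $y_0$ and $n$ near $n_0$, the maps
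\[
(y_j)_{j\in J}\mapsto\big(n^T\partial_i\gamma(y)\big)_{i\in I},
\]
with the other coordinates frozen, are uniformly bi-Lipschitz. Fubini's theorem gives the bound $C\theta^r$ in this cube, and \eqref{eq sublevel} follows by compactness.

{\bf Large radii.} Let $\Lambda\ge1$ bound all $|\partial_i\partial_j\gamma|$ on $Q'$ and set $h=\theta/(4\Lambda)$. Since $T_\theta=0$ on $Q$ when $\theta\ge\max_i\sup_Q|\partial_i\gamma|$, we may enlarge $\Lambda$ and assume that $2h<\dist(Q,\partial Q')$. The supremum over $\rho\ge\theta h/2$ in the definition of $T_\theta(y)$ is at most
\[
8\Lambda\,\theta^{-2}\,\nu(\{H:|\nabla G_H(y)|_\infty\le2\theta\}).
\]
By \eqref{eq sublevel}, the integral of this function over $Q$ is at most $C\theta^{r-2}\|\nu\|$.

{\bf Small radii.} Let $Z_i(H)$ be the set of zeros $z$ of $G_H$ for which the segment $z+[-h,h]e_i$ lies in
\[
Q'\cap\{|\partial_iG_H|\ge\theta/2\}\cap\{|\nabla G_H|_\infty\le3\theta\}.
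\]
For a line $L$ parallel to $e_i$, define the measure $\pi_L=\int\sum_{z\in Z_i(H)\cap L}\delta_z\,\nu(\d H)$. The function $G_H$ is strictly monotone on each of the segments above, so the points of $Z_i(H)\cap L$ are more than $h$ apart. Hence
\[
h\cdot\#(Z_i(H)\cap L)\le\Ha^1\big(L\cap Q'\cap\{|\nabla G_H|_\infty\le3\theta\}\big).
\]
Integrating over $H$ and over the parallel lines, we get $\int\|\pi_L\|\,\d L\le C\theta^{r-1}\|\nu\|$ from \eqref{eq sublevel}.

Now let $y\in Q$ and $\rho<\theta h/2$, and let $H$ belong to the set in the definition of $T_\theta(y)$. Pick $i$ with $|\partial_iG_H(y)|>\theta$. On $y+[-2h,2h]e_i$, each partial derivative of $G_H$ differs from its value at $y$ by at most $\theta/2$. Thus $G_H$ has a zero $y+se_i$ with $|s|\le2\rho/\theta<h$, and this zero belongs to $Z_i(H)$. The supremum over $\rho<\theta h/2$ is therefore at most
\[
\frac4\theta\sum_{i=1}^m\mathcal M\pi_{y+\R e_i}(y).
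\]
By the maximal inequality on each line and Fubini's theorem, that supremum exceeds $\lambda$ on a set of measure at most $C\theta^{r-2}\|\nu\|/\lambda$. Together with the previous step, this proves \eqref{eq weak}.
\end{proof}

\subsection{Regularity almost everywhere}

\begin{theorem}\label{theorem manifolds}
Let $f\in\B$ and let $M$ be an $m$-dimensional $C^2$-submanifold with $r$ curvatures. At $\Ha^m$-almost every $x\in M$, the following statements hold.
\begin{enumerate}
\item If $r\ge1$, then $\beta_f(x,\rho)=O(\sqrt\rho)$.
\item If $r\ge2$, then $\alpha_f(x)=1$.
\item If $r\ge3$, then $f:\R^d\to\R$ is twice differentiable at $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
By linearity, we may assume that $f=f_\nu$ with $\nu\ge0$. It suffices to work in one cube $Q$ as above.

{\bf One curvature.} For every $(y_0,n_0)$ there are a direction $e$, an order $j\in\{1,2\}$ and $\kappa>0$ such that $|n^T\partial_e^j\gamma(y)|\ge\kappa$ for nearby $(y,n)$. After splitting $\nu$ into finitely many parts, we may thus assume that $|\partial_e^jG_H|\ge\kappa$ on a closed ball around $y_0$ for $\nu$-almost all $H$.

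On a chord $L$ of the ball parallel to $e$, the function $G_H$ has at most two intervals of monotonicity. On each of them, mark the point where $|G_H|$ is smallest. If $y\in L$ and $|G_H(y)|<\rho\le1$, then the derivative bound places $y$ within distance $C\sqrt\rho$ of a marked point. Let $\pi_L$ be the $\nu$-integral of the counting measure on the marked points. Then $\nu(\A(\gamma(y),\rho))\le C\sqrt\rho\,\mathcal M\pi_L(y)$. The maximal function is finite almost everywhere on $L$, so Lemma \ref{lemma beta} and Fubini's theorem give (1).

{\bf Two curvatures.} Fix $H$ and $\rho\le\frac12$. We split $\{y\in Q:|G_H(y)|<\rho\}$ according to the size of $|\nabla G_H|_\infty$. By \eqref{eq sublevel}, the part where this size is at most $2\sqrt\rho$ has measure at most $C\rho$. So does each part where it lies in $(\theta,2\theta]$, by \eqref{eq weak} for the measure $\delta_H$ with $r=2$ and $\lambda=1/(2\rho)$. Only $O(\log(1/\rho))$ dyadic values of $\theta$ are needed, so
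\[
\L^m(\{y\in Q:|G_H(y)|<\rho\})\le C\rho\log(1/\rho).
\]
Thus Corollary \ref{corollary measures} applies to $\P=\gamma_\sharp(\L^m|_Q)$ for every $s<1$, which proves (2).

{\bf Three curvatures: almost tangent part.} By \eqref{eq weak} with $r=3$, the set $\{T_\theta>\sqrt\theta\}\cap Q$ has measure at most $C\sqrt\theta\,\|\nu\|$. By the Borel--Cantelli lemma, almost every $y\in Q$ satisfies $T_\theta(y)\le\sqrt\theta$ for all sufficiently small dyadic $\theta$. By \eqref{eq sublevel} and Fubini's theorem, also $\nu(\{H:\nabla G_H(y)=0\})=0$ for almost every $y$. Summing over dyadic values below $\theta$, we find for almost every $y$ and all sufficiently small dyadic $\theta$ that
\begin{equation}\label{eq small}
\nu\big(\{H\in\A(\gamma(y),\rho):|\nabla G_H(y)|_\infty\le\theta\}\big)\le3\sqrt\theta\,\rho\qquad\forall\ \rho>0.
\end{equation}

{\bf Three curvatures: transversal part.} For each $j\ge1$, fix a finite Borel partition of $S^{d-1}$ into cells $U$ of diameter at most $1/j$. Let $\nu_U$ be the restriction of $\nu$ to $\{n_H\in U\}$. Call $U$ transversal at $y$ if $\inf_{n\in U}|n^T\partial_i\gamma(y)|>0$ for some $i$. This is an open condition on $y$. Apply Lemma \ref{lemma transversal} to the coordinate curves of $\gamma$ and use Fubini's theorem. Since there are countably many cells, almost every $y$ has the property that $f_{\nu_U}$ is twice differentiable at $\gamma(y)$ for all cells $U$ which are transversal at $y$.

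{\bf Conclusion.} Fix $y$ with the properties in the last two steps, $x=\gamma(y)$ and a small dyadic $\theta$. Choose $j\ge\max_i|\partial_i\gamma(y)|/\theta$. Write $\nu=\nu'+\nu''$, where $\nu'$ collects the cells of the $j$-th partition which are transversal at $y$. Then $f_{\nu'}$ is twice differentiable at $x$. Its gradient is $p_{\nu'}(x)$, since $R_{\nu'}\ge0$. The measure $\nu''$ is concentrated on $\{H:|\nabla G_H(y)|_\infty\le\theta\}$, so Lemma \ref{lemma beta} and \eqref{eq small} give $|R_{\nu''}(x,v)|\le6\sqrt\theta\,|v|^2$. Hence there is a quadratic form $q_\theta$ such that
\[
\limsup_{\rho\to0}\ \sup_{|v|\le1}\big|\rho^{-2}R_\nu(x,\rho v)-q_\theta(v)\big|\le6\sqrt\theta.
\]
It follows that the forms $q_\theta$ converge as $\theta\to0$, and that $\rho^{-2}R_\nu(x,\rho\,\cdot)$ converges to their limit uniformly on the unit ball.
\end{proof}

\subsection{Optimality}
Superpositions of tangent hyperplanes show that the theorem is sharp on every smooth hypersurface of constant rank one or two.

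\begin{theorem}\label{theorem sharp}
Let $M$ be a $C^\infty$-hypersurface with exactly $r\in\{1,2\}$ non-zero principal curvatures near $x_0\in M$. There is a convex $f\in\B$ with the following property at every $x\in M$ near $x_0$.
\begin{enumerate}
\item If $r=1$, then $\liminf_{\rho\to0}\beta_f(x,\rho)/\sqrt\rho>0$.
\item If $r=2$, then $f$ is not twice differentiable at $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Construction.} After a rigid motion, $x_0=0$ and $M$ is locally a graph $\{(y,\phi(y))\}$ with $\nabla\phi(0)=0$. We can arrange that $y=(u,u')\in\R^r\times\R^{d-1-r}$ with $D^2_{uu}\phi(0)$ invertible. Let $\ell_y$ be the first order Taylor polynomial of $\phi$ at $y$. The map $y\mapsto\ell_y$ has the same rank as $D^2\phi$, namely $r$, and it is an immersion on $\{u'=0\}$ near $0$. By the constant rank theorem, there is a smooth submersion $y\mapsto\bar u(y)$ near $0$ with $\bar u(0)=0$ and $\ell_y=\ell_{(\bar u(y),0)}$.

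Put $\psi_y(u)=\ell_{(u,0)}(y)-\phi(y)$. The function $\tilde y\mapsto\ell_{\tilde y}(y)-\phi(y)=\psi_y(\bar u(\tilde y))$ vanishes together with its gradient at $\tilde y=y$. Hence $\bar u(y)$ is a critical point of $\psi_y$ with critical value $0$. Moreover, $D^2\psi_0(0)=-D^2_{uu}\phi(0)$ is invertible. There is thus a ball $V$ around $0$ on which, for all small $y$, the map $\nabla\psi_y$ is injective with invertible derivative. Choose $V$ so small that also $|\nabla\phi(u,0)|\le1$ on $V$, take $0\le\chi\in C_c^\infty(V)$ with $\chi(0)>0$, and set
\[
f(y,z)=\int_V\chi(u)\,\big|z-\ell_{(u,0)}(y)\big|\,\d u.
\]
This is a convex Barron function. Fix $x=(y,\phi(y))$ with $y$ small, so that $\chi(\bar u(y))>0$.

{\bf The case $r=1$.} The graph of $\ell_{(u,0)}$ has distance at most $|\psi_y(u)|\le C|u-\bar u(y)|^2$ from $x$. So for small $\rho$, the representing measure gives mass at least $c\sqrt\rho$ to $\A(x,\rho)$. Apply Lemma \ref{lemma beta} with $e=e_d$.

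{\bf The case $r=2$.} The function $F(z)=f(y,\phi(y)+z)$ satisfies $F''=2\,(\psi_y)_\sharp(\chi\cdot\L^2)$. Split $\chi$ by a partition of unity. The part away from the only critical point has a push-forward with continuous density. By the Morse lemma, the other part is the push-forward of a continuous, compactly supported weight $\tilde\chi\ge0$ with $\tilde\chi(0)>0$ along $\pm|u|^2$ or $u_1u_2$.

For $\pm|u|^2$, the density has one-sided limits $0$ and $\pi\tilde\chi(0)$ at zero. For $u_1u_2$, it is $\int\tilde\chi(s,z/s)\,|s|^{-1}\d s$, which tends to infinity as $z\to0$. Thus $F$ is $C^1$, and
\[
\frac{F(z)-F(0)-F'(0)z}{z^2}=\int_0^1(1-s)\,F''(sz)\,\d s
\]
either has two different one-sided limits at zero or diverges.
\end{proof}

\begin{corollary}
Let $M$ be a connected real-analytic hypersurface. Every Barron function is twice differentiable at $\Ha^{d-1}$-almost every point of $M$ if and only if $M$ has three non-zero principal curvatures at some point.
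\end{corollary}

\begin{proof}
The rank of $\mathrm{II}$ takes its maximum $r$ on an open subset of full measure. Use Theorem \ref{theorem manifolds} if $r\ge3$, Theorem \ref{theorem sharp} if $r\in\{1,2\}$, and a single neuron if $r=0$.
\end{proof}

\begin{remark}
On the unit spheres of both $\R^3$ and $\R^4$, a plank of width $w$ has area $O(w)$. Alexandrov's theorem for Barron functions fails on the first sphere and holds on the second. The hypothesis of Corollary \ref{corollary measures} with $s=1$ therefore does not yield second derivatives.
\end{remark}

\begin{example}
Let $M$ be a $C^2$-submanifold and $p\ge1$. Along normal lines, $\dist(\cdot,M)^p$ equals $|s|^p$ for small $s$. If this function is Barron near a point of $M$, then $p\ge3/2$ when $M$ has one curvature, and $p\ge2$ when it has two. The structure theorem of \cite{EW22} excludes $p=1$.

Similarly, let $d\ge4$ and let $K$ be a convex body with $C^2$-boundary. Then $\dist(\cdot,K)^2$ is not Barron on any neighbourhood of $\partial K$, although its gradient is Lipschitz. Indeed, an open piece of $\partial K$ has $d-1$ curvatures, and along its normals the function equals $\sigma(s)^2$.
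\end{example}

\section{Singular part of the Hessian}\label{section hessian}

\subsection{Decomposition into flat pieces}
The gradient of $f=\ell+f_\nu$ lies in $BV_{loc}$ \cite[Lemma 1]{RW26}. Differentiating \eqref{eq hyperplanes} in the sense of distributions gives
\begin{equation}\label{eq hessian}
D^2f=2\int_\A n_H\otimes n_H\ \Ha^{d-1}|_H\ \nu(\d H).
\end{equation}
Let $D^2_sf$ be the singular part with respect to $\L^d$. Alberti's rank-one theorem \cite{Alb93} states that for $u\in BV_{loc}(\R^d;\R^d)$, the matrix $\d Du/\d|Du|$ has rank one almost everywhere with respect to the singular part of $|Du|$. It implies that different hyperplanes neither overlap nor cancel in $D^2_sf$.

\begin{theorem}\label{theorem hessian}
For $f=\ell+f_\nu$, there are pairwise disjoint Borel sets $E_H\subseteq H$, $H\in\A$, such that
\[
D^2_sf=2\int_\A n_H\otimes n_H\ \Ha^{d-1}|_{E_H}\,\nu(\d H),\qquad|D_s^2f|=2\int_\A\Ha^{d-1}|_{E_H}\,|\nu|(\d H).
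\]
\end{theorem}

\begin{proof}
Disintegrate $\Ha^{d-1}|_H(\d x)\,|\nu|(\d H)=\lambda_x(\d H)\,\omega(\d x)$, where $\omega$ is a Radon measure on $\R^d$ and $\lambda_x$ is a probability measure on $\A(x)$. Then $D^2f_{|\nu|}=2A\cdot\omega$, where $A(x)=\int n_H\otimes n_H\,\d\lambda_x$ is positive semi-definite with trace one. By Alberti's theorem, the singular part of $\omega$ is concentrated on a Lebesgue null Borel set $E$ on which $A$ has rank one. For $x\in E$, the normals of $\lambda_x$-almost all hyperplanes are parallel, so $\lambda_x$ is a Dirac mass $\delta_{H(x)}$. Writing $\nu=\varsigma\cdot|\nu|$ with $|\varsigma|=1$, we get from \eqref{eq hessian} that
\[
D^2_sf=2\,\varsigma(H(x))\,n_{H(x)}\otimes n_{H(x)}\cdot\omega|_E.
\]
Both formulas follow with $E_H=\{x\in E:H(x)=H\}$.
\end{proof}

\begin{remark}\label{remark entire}
The atoms of $\nu$ contribute entire hyperplanes, which extends \cite[Theorem 2]{RW26} to all dimensions. Let $K$ be a relatively closed subset of an open set $\Omega$, of $\sigma$-finite $\Ha^{d-1}$-measure, and let $D^2f$ be absolutely continuous on $\Omega\setminus K$. Only countably many hyperplanes meet $K$ in positive measure, so only atoms of $\nu$ contribute to $D^2f|_K$. For an atom $H$, we have $D^2f|_H=2\nu(\{H\})\,n_H\otimes n_H\,\Ha^{d-1}|_H$, and therefore $H\cap\Omega\subseteq K$.
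\end{remark}

\subsection{A singular part with compact support}
Theorem \ref{theorem first order} and Remark \ref{remark entire} might suggest that each $E_H$ can be taken to be either empty or all of $H$. This is false. Our example adapts the Venetian blind construction of sets with prescribed projections \cite{Dav52,Fal86}, written as a series in the spirit of \cite{Saw87}. We let the slats overlap slightly in order to control the projections of a measure in $L^2$.

\begin{theorem}\label{theorem compact}
There is a convex function $f\in\B(\R^2)\cap C^1(\R^2)$ such that $D^2_sf$ is non-zero and compactly supported. In the strip $[0,1]\times\R$, the Hessian is concentrated on a compact null set. Outside the strip, it is locally in $L^2$.
\end{theorem}

\begin{proof}
{\bf Step 1: Reduction.} Let $p_t(a,b)=a+tb$. We will find a compactly supported probability measure $\mathfrak m$ on $\R^2$ whose projections $\mathfrak m_t=(p_t)_\sharp\mathfrak m$ have the following properties.
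\begin{itemize}
\item[(a)] No $\mathfrak m_t$ has an atom.
\item[(b)] $\L^1(\spt\mathfrak m_t)=0$ for all $t\in[0,1]$.
\item[(c)] For each $k\ge1$, the measures $\mathfrak m_t$ have densities which are bounded in $L^2(\R)$ as $t$ ranges over $J_k=\{t:1/k\le\dist(t,[0,1])\le k\}$.
\end{itemize}
Then $f(t,y)=\int|y-a-tb|\,\mathfrak m(\d a\otimes\d b)$ is a convex Barron function, which is $C^1$ by (a) and Theorem \ref{theorem first order}. We have $\partial_y^2f=2\,\mathfrak m_t(\d y)\,\d t$ and, since $b$ is bounded, $|D^2f|\le C\,\partial_y^2f$. The compact set $\{(t,p_t(z)):t\in[0,1],\ z\in\spt\mathfrak m\}$ is null by (b), and the theorem follows from (c).

{\bf Step 2: Parameters.} We choose $\tau_k\in[0,1]$ and $\eta_k\in(0,1]$ such that, with $\Pi_k=\prod_{j\le k}(1+2\eta_j)$,
\begin{equation}\label{eq parameters}
\sum_{k\ge1}\frac{(\tau_{k+1}-\tau_k)^2}{\eta_{k+1}}<\infty,\qquad\liminf_{k\to\infty}\Pi_k\,|t-\tau_k|=0\quad\forall\ t\in[0,1].
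\end{equation}
Start from $\tau_1=0$ and $\eta_1=1$, and let $\tau_k$ sweep back and forth across $[0,1]$. The $i$-th sweep consists of $n_i\ge i^2\exp(2i^3)$ equal steps, and $\eta_{k+1}=i^2/n_i$ for each of its steps $\tau_k\to\tau_{k+1}$. This sweep contributes $i^{-2}$ to the sum. It passes within $1/n_i$ of any $t\in[0,1]$ while $\Pi_k\le3\exp(2i^3)$. This gives \eqref{eq parameters}.

{\bf Step 3: The measure.} Let $Y_k$ be independent random variables with the Lipschitz densities
\[
\varphi_k=1_{[0,1]}*\big(\eta_k^{-1}1_{[0,\eta_k]}\big)\le1,
\]
which are supported in $[0,1+\eta_k]$. Integers $N_k\ge\max\{1/\eta_k,k\Pi_k\}$ will be chosen in Step 4. Put $r_1=1$, $r_{k+1}=r_k/N_k$ and $v_k=(-\tau_k,1)$, so that $p_t(v_k)=t-\tau_k$. Define
\[
W_k=\sum_{j<k}r_{j+1}\lfloor N_jY_j\rfloor\,v_j,\qquad Z_k=W_k+r_kY_kv_k.
\]
Since $|Z_{k+1}-Z_k|\le5r_{k+1}$, the limit $Z=\lim Z_k=\lim W_k$ exists and $|Z-Z_k|\le10r_{k+1}$. Let $\mathfrak m$ be the law of $Z$.

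The variable $p_t(Z)$ is a sum of independent terms. For the infinitely many $j$ with $\tau_j\ne t$, the $j$-th term has no atom larger than $1/N_j$, and hence neither has the sum. This proves (a).

Next, $\lfloor N_jY_j\rfloor$ takes at most $N_j(1+2\eta_j)$ values, so $W_k$ takes at most $\Pi_k/r_k$ values. For $t\in[0,1]$, the support of $\mathfrak m_t$ is covered by that many closed intervals of length $2r_k|t-\tau_k|+30r_{k+1}$. Their total length is at most $2\Pi_k|t-\tau_k|+30/k$, so (b) follows from \eqref{eq parameters}.

{\bf Step 4: Choice of $N_k$.} For $t\notin[0,1]$, let $u_{k,t}$ be the density of $p_t(Z_k)$. Suppose that $N_1,\dots,N_{k-1}$ are fixed. For $t\in J_k$, abbreviate
\[
N=N_k,\qquad c=r_k(t-\tau_k),\qquad q=\frac{t-\tau_{k+1}}{t-\tau_k}>0.
\]
The error terms in this step may depend on $k$ and on the earlier choices, but they are uniform in $t\in J_k$. We have
\[
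p_t(Z_k)=p_t(W_k)+c\,Y_k,\qquad p_t(Z_{k+1})=p_t(W_k)+c\,\frac{\lfloor NY_k\rfloor+qY_{k+1}}N.
\]
The last fraction is bounded uniformly in $N$. Since $\varphi_k$ is Lipschitz, its density at $y$ is
\[
\sum_{l\in\Z}\Big(N\int_{l/N}^{(l+1)/N}\varphi_k\Big)\frac1q\,\varphi_{k+1}\Big(\frac{Ny-l}q\Big)=\varphi_k(y)\,G(Ny)+O(1/N),
\]
where $G(s)=q^{-1}\sum_{l\in\Z}\varphi_{k+1}((s-l)/q)$ has period one.

For each of the finitely many values $w$ of $W_k$, let $\psi_w$ be the density of $p_t(w)+cY_k$ multiplied by the probability of $W_k=w$. Let $G_w(y)=G(N(y-p_t(w))/c)$. Then
\[
u_{k,t}=\sum_w\psi_w,\qquad u_{k+1,t}=\sum_w\psi_wG_w+O(1/N)\quad\text{in }L^2(\R).
\]
By the Cauchy--Schwarz inequality, $(\sum_w\psi_wG_w)^2\le\sum_wu_{k,t}\,\psi_w\,G_w^2$. The functions $u_{k,t}\psi_w$ are Lipschitz, compactly supported and independent of $N$, while $G_w$ has period $|c|/N$. Averaging over periods gives
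\begin{equation}\label{eq recursion}
\|u_{k+1,t}\|_{L^2}^2\le\|u_{k,t}\|_{L^2}^2\int_0^1G^2\,\d s+O(1/N).
\end{equation}
We choose $N_k$ so large that the error term is at most $2^{-k}$ for all $t\in J_k$.

{\bf Step 5: The $L^2$-bound.} Write $\sinc z=\sin(\pi z)/(\pi z)$. The $l$-th Fourier coefficient of $G$ has modulus $|\sinc(ql)\,\sinc(\eta_{k+1}ql)|$. For $l\ne0$ we have $|\sinc(ql)|\le|q-1|/q$, because $|\sin(\pi ql)|=|\sin(\pi(q-1)l)|$. Furthermore,
\[
\sum_{l\ne0}\sinc^2(al)\le2\int_0^\infty\min\{1,(as)^{-2}\}\,\d s=\frac4a\qquad\forall\ a>0.
\]
Fix $k_0$ and let $t\in J_{k_0}$, $k\ge k_0$. Then $|q-1|\le k_0|\tau_{k+1}-\tau_k|$ and $1/q\le1+k_0$. By Parseval's identity,
\[
\int_0^1G^2\,\d s\le1+\frac{4(q-1)^2}{q^3\,\eta_{k+1}}\le1+4(1+k_0)^5\,\frac{(\tau_{k+1}-\tau_k)^2}{\eta_{k+1}}.
\]
By \eqref{eq parameters}, the product of these factors converges. Iterating \eqref{eq recursion}, we find that $\|u_{k,t}\|_{L^2}$ is bounded uniformly in $k\ge k_0$ and $t\in J_{k_0}$. Since $u_{k,t}\cdot\L^1$ converges weakly to $\mathfrak m_t$, property (c) follows.
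\end{proof}

\end{document}
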